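# A Rank Condition for Generic Uniqueness and Continuous Dependence of Variational Solutions to Analytic Sublinear Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic problem for a second order potential system in $\mathbb{R}^n$ which is affine in a control with values in a convex body. For sublinear forces satisfying Tang's coercivity or anticoercivity condition, the set of minimizers or saddle points of the action is known to be upper semicontinuous in the control. We assume in addition that the potentials are analytic and periodic in time, and that Hörmander's rank condition holds at every state. Then, for a weakly open and dense set of controls, the variational solution is unique, nondegenerate and locally Lipschitz in the control. No convexity is needed, and the control may be scalar. For analytic autonomous potentials satisfying a gradient rank condition at one point we prove a rigidity theorem: for a generic control, two solutions of equal action differ by a Euclidean symmetry, provided that one of them meets a state at which Hörmander's condition holds. Finally, we exhibit one scalar control potential which gives generic well-posedness for every smooth time-periodic system with the above growth.

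## 1. Introduction

This paper deals with the control system

$$\ddot x(t)=\sum_{j=1}^m u_j(t)\nabla F^1_j(t,x(t))+\nabla F^2(t,x(t)) \tag{1.1}$$

under the conditions

$$x(0)=x(T),\qquad \dot x(0)=\dot x(T). \tag{1.2}$$

Here $x(t)\in\mathbb{R}^n$, gradients are taken in $x$, and the potentials are smooth and $T$-periodic in $t$. The measurable control $u$ takes values in a compact convex set $M\subset\mathbb{R}^m$ with nonempty interior. Solutions are the critical points of a functional of action $\varphi_u$. For sublinear forces, the conditions of Tang [20] provide a minimizer or a saddle point of $\varphi_u$. We call these the variational solutions.

A problem is well-posed in the sense of Hadamard if its solution exists, is unique and depends continuously on the data (see [6]). Bartkiewicz and Majewski [1] considered (1.1)–(1.2) from this point of view, following the approach of Walczak [21] (see also [8]). They showed that the set of variational solutions is upper semicontinuous under weak convergence of controls. They obtained uniqueness, and hence actual continuity, when $\varphi_u$ is strictly convex. This excludes multi-well potentials and the whole saddle point case. A symmetric double well shows that uniqueness cannot hold for every control. The question is whether it holds for most controls.

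Our main results are the following.

- Suppose that the potentials are analytic, satisfy the growth conditions of [1], and satisfy Hörmander's rank condition at every state. Then for a generic control all periodic solutions are nondegenerate and have pairwise different actions. On a weakly open and dense set of controls the variational solution is unique and locally Lipschitz in the control (Theorem 3.6).
- Suppose that the potentials are analytic and autonomous and satisfy the gradient rank condition (A6) at one point. Then Hörmander's condition holds on an open dense set of states. For a generic control, if a solution meets this set, the solutions with the same action are exactly its images under the Euclidean symmetries of the potentials (Theorem 4.2).
- There is an explicit bounded scalar function $F^1$ for which the conclusions of Theorem 3.6 hold with every smooth $F^2$ satisfying the growth conditions (Theorem 5.1).

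The first result deduces a global property from a local hypothesis: the rank condition makes no comparison between two distant potential wells. It becomes false if analyticity is replaced by smoothness, or if the rank condition fails at a single equilibrium (Example 5.4).

The proof has two parts. We first show that, for a generic control, solutions of equal action agree on all iterated derivatives of $F^1$ along the system. We then show that two such solutions generate a global symplectic symmetry. Compactness of the critical level forces this symmetry to have finite order, and Smith's fixed point theorem forces it to be trivial. The second result rests on a different observation. Along certain canonical flows the kinetic energy is a rational function with only real poles, whereas the potential energy has no real singularities. The two can therefore be separated.

Generic uniqueness of action minimizers goes back to Mañé [12]; see also Bernard and Contreras [2]. These papers concern minimizing measures, and every smooth potential is an admissible perturbation. Finitely many potentials with random coefficients are treated in [3, 9, 10], for minimizers on the whole time axis. There the map $x\mapsto(F^1_1(x),\dots,F^1_m(x))$ is assumed to be injective for uniqueness of the global minimizer, and an embedding for its hyperbolicity. This requires $m\ge n$. In the periodic problem we need no such assumption, $m=1$ is allowed in every dimension, and critical points of every type are covered.

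We borrow several ideas. That generic minimizers agree on the perturbing potentials is the starting point of [2, 9, 12]; we replace the convexity used there by a Sard argument of the kind introduced in [17]. Observation spaces, the distinguishing power of generic inputs and the quotient of an analytic system by indistinguishability come from realization theory [7, 18, 19]. The link between accessibility and *local* observability of Hamiltonian systems, and the symplectic nature of their equivalences, are found in the work of van der Schaft [15, 16]. Proposition 2.3 and Lemma 3.3 are versions of these known facts. Earlier rigidity results concern gradient systems [5], and mechanical systems in which the symmetric products [11] of the control fields alone span the tangent space [14]. Theorem 4.1 also admits products with the uncontrolled force, and in this form it fails in curved space (Remark 4.3).

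## 2. Formulation of the problem

Let $\mathbb{T}=\mathbb{R}/T\mathbb{Z}$ and $H^1_T=H^1(\mathbb{T},\mathbb{R}^n)$. We write $x=\bar x+\tilde x$, where $\bar x$ is the mean value, and use the equivalent norm $\|x\|=|\bar x|+\|\dot x\|_{L^2}$.

Let $\mathcal U$ be the set of measurable functions $u\colon[0,T]\to M$. On $\mathcal U$ the weak topologies of $L^p$, $p<\infty$, and the weak-$*$ topology of $L^\infty$ all coincide with the topology of the norm

$$|u|_w=\max_{t\in[0,T]}\Big|\int_0^t u(s)\,ds\Big|.$$

Unless stated otherwise $\mathcal U$ carries this topology, in which it is compact. Put

$$F_u(t,x)=\langle F^1(t,x),u(t)\rangle+F^2(t,x),\qquad \varphi_u(x)=\int_0^T\Big(\frac12|\dot x|^2+F_u(t,x)\Big)dt .$$

The *state space* is $\Sigma=\mathbb{T}\times\mathbb{R}^{2n}$, with points $(t,z)$, $z=(x,p)$. On $\Sigma$ consider the vector fields

$$D_0=\partial_t+\langle p,\partial_x\rangle+\langle\nabla F^2,\partial_p\rangle,\qquad D_j=\langle\nabla F^1_j,\partial_p\rangle,\quad j=1,\dots,m.$$

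A *solution* always means a solution to (1.1)–(1.2). It defines a closed trajectory $\hat x(t)=(t,x(t),\dot x(t))$ of $D_0+\sum_j u_jD_j$.

**Definition 2.1.** Let $\mathcal O$ be the smallest linear space of functions on $\Sigma$ which contains $F^1_1,\dots,F^1_m$ and is invariant under $D_0,\dots,D_m$. A state is *regular* if the differentials $d_zh$, $h\in\mathcal O$, span $(\mathbb{R}^{2n})^*$ there. Two states are *indistinguishable* if they have the same coordinate $t$ and every $h\in\mathcal O$ takes the same value at both.

We shall use the following assumptions. The first is in force throughout.

(A1) The functions $F^1\colon\mathbb{T}\times\mathbb{R}^n\to\mathbb{R}^m$ and $F^2\colon\mathbb{T}\times\mathbb{R}^n\to\mathbb{R}$ are of class $C^\infty$.

(A2) The functions $F^1$ and $F^2$ are real analytic.

(A3) There are $C>0$ and $\alpha\in[0,1)$ such that $|\nabla F^i(t,x)|\le C(1+|x|^\alpha)$ for $i=1,2$.

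(A4$^\pm$) With the same $\alpha$, $\ |r|^{-2\alpha}\int_0^TF_u(t,r)\,dt\to\pm\infty$ as $|r|\to\infty$, uniformly in $u\in\mathcal U$.

(A5) Every state is regular.

We use the notation

$$\{a,b\}=\langle a_x,b_p\rangle-\langle a_p,b_x\rangle,\qquad X_a=\{a,\cdot\},\qquad H=\tfrac12|p|^2-F^2 .$$

Then $D_0h=h_t+\{h,H\}$ and $D_j=X_{F^1_j}$ for $j\ge1$. Each $D_j$, $j\ge0$, is a derivation of the Poisson bracket, that is,

$$[D_j,X_h]=X_{D_jh}. \tag{2.1}$$

**Remark 2.2.** Conditions (A3) and (A4$^\pm$) are the growth conditions of [1], with a constant in place of an integrable weight. By (2.1), a state is regular exactly when $D_1,\dots,D_m$ and their iterated Lie brackets with $D_0,\dots,D_m$ span $\mathbb{R}^{2n}$ there. Thus (A5) is the parabolic Hörmander condition, also called the strong accessibility rank condition. For linear autonomous systems it is Kalman's condition.

**Proposition 2.3.** *The space $\mathcal O$ is closed under the Poisson bracket. If $f,g\in\mathcal O$ do not depend on $p$, then $\langle\nabla f,\nabla g\rangle\in\mathcal O$. If the gradients of such functions span $\mathbb{R}^n$ at $(t,x)$, then $(t,x,p)$ is regular for all $p$.*

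*Proof.* The space of all $a\in\mathcal O$ with $X_a\mathcal O\subset\mathcal O$ contains each $F^1_j$. By (2.1) it is invariant under each $D_j$, so it equals $\mathcal O$. The other claims follow from

$$D_0g=g_t+\langle p,\nabla g\rangle,\qquad \{f,D_0g\}=\langle\nabla f,\nabla g\rangle. \tag{2.2}$$

□

The functional $\varphi_u$ is of class $C^\infty$ on $H^1_T$, and its critical points are the solutions (see [13]). Its Hessian is a Fredholm operator of index zero. The kernel of $\varphi_u''(x)$ consists of the periodic solutions of the linearized equation. A solution is *nondegenerate* if this kernel is trivial.

Assume (A3). Under (A4$^+$) let $c_u=\inf\varphi_u$. Under (A4$^-$) fix a number

$$a<\inf\{\varphi_u(x):\ \bar x=0,\ u\in\mathcal U\},$$

which is possible by (A3). Fix $R>0$ such that $\varphi_u(r)<a$ for all $u\in\mathcal U$ and all constants $|r|\ge R$, and let

$$c_u=\inf_{\gamma\in\Gamma}\max_{|r|\le R}\varphi_u(\gamma(r)).$$

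Here $\Gamma$ is the set of continuous maps from $\{r\in\mathbb{R}^n:|r|\le R\}$ to $H^1_T$ with $\gamma(r)=r$ for $|r|=R$. Every such map meets $\{\bar x=0\}$, so $c_u>a$.

**Definition 2.4.** The set $Z_u$ of *variational solutions* consists of the solutions with $\varphi_u(x)=c_u$. We denote by $\mathcal W$ the set of controls for which $Z_u$ consists of a single nondegenerate solution $x_u$.

Under (A3) and either of (A4$^\pm$), the set $Z_u$ is nonempty for every $u\in\mathcal U$. This is [1, Theorems 3.2(a) and 3.4(a)]; see also [20].

## 3. Generic uniqueness and continuous dependence on controls

We begin with a consequence of Sard's theorem.

**Lemma 3.1.** *Let $\Phi_0,\Phi_1$ be $C^\infty$ functionals on a separable Hilbert space such that all Hessians of $\Phi_0+\theta\Phi_1$, $\theta\in\mathbb{R}$, are Fredholm. Then, for almost every $\theta$, the functional $\Phi_1$ vanishes at every critical point of $\Phi_0+\theta\Phi_1$ with critical value zero.*

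*Proof.* Let $\psi=-\Phi_0/\Phi_1$ on $\{\Phi_1\ne0\}$, so that $\psi-\theta=-(\Phi_0+\theta\Phi_1)/\Phi_1$. Suppose the assertion fails for $\theta$ at a point $w$. Then $w$ is a critical point of $\psi$ with value $\theta$, and $\psi''(w)$ is Fredholm.

Let $K$ be the kernel of $\psi''(w)$. By the implicit function theorem, the condition $\nabla\psi\in K$ defines near $w$ a smooth manifold of dimension $\dim K$. It contains all nearby critical points of $\psi$, so their values form a null set by Sard's theorem. Countably many such neighborhoods cover all the points $w$ in question. □

### 3.1. Generic controls

Let $\mathcal G$ be the set of all $u\in\mathcal U$ with the following two properties.

(i) If $x,y$ are solutions with $\varphi_u(x)=\varphi_u(y)$, then $\hat x(t)$ and $\hat y(t)$ are indistinguishable for all $t$.

(ii) If $x$ is a solution and $\varphi_u''(x)\xi=0$, then $d_zh(\hat x(t))(\xi(t),\dot\xi(t))=0$ for all $h\in\mathcal O$ and all $t$.

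We construct random controls as follows. Take $u^0\in\mathcal U$ whose values have distance at least $\delta>0$ from $\partial M$. Choose distinct Lebesgue points $t_k\in(0,T)$ of $u^0$ and indices $j(k)\in\{1,\dots,m\}$ such that $\{t_k:j(k)=j\}$ is dense for every $j$. Choose $\varepsilon_k>0$ with $\sum\varepsilon_k<\delta$. With $e_j$ denoting the standard basis of $\mathbb{R}^m$, put

$$u^\theta=u^0+\sum_{k=1}^\infty\theta_kv_k,\qquad v_k=\varepsilon_k\mathbf 1_{[t_k,T]}\,e_{j(k)}, \tag{3.1}$$

where the $\theta_k$ are independent and uniformly distributed in $[-1,1]$.

**Theorem 3.2.** *If* (A1) *holds, then*

(a) *$\mathcal G$ is a $G_\delta$ subset of $\mathcal U$,*

(b) *every random control* (3.1) *belongs to $\mathcal G$ almost surely,*

(c) *$\mathcal G$ is dense in $\mathcal U$, even in the norm of $L^\infty$.*

*Proof.* We treat (i) and (ii) together. By a *pair* for $u$ we mean either $(x,y)$ as in (i) or $(x,\xi)$ as in (ii). For a smooth function $h$ on $\Sigma$ put, respectively,

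$$\Lambda h(t)=h(\hat x(t))-h(\hat y(t))\qquad\text{or}\qquad \Lambda h(t)=d_zh(\hat x(t))(\xi(t),\dot\xi(t)).$$

The equation, or its linearization, gives

$$\frac{d}{dt}\Lambda h=\Lambda D_0h+\sum_{j=1}^m u_j\,\Lambda D_jh\quad\text{a.e.} \tag{3.2}$$

*First step.* Consider all triples formed by a control and a pair for it of a given type, with $C^1$ norm at most $N$. The second derivatives of these pairs are uniformly bounded. By the Arzelà–Ascoli theorem and passage to the limit in the integrated equations and in the action, the triples form a compact subset of $\mathcal U\times C^1\times C^1$.

The condition that $\Lambda h\not\equiv0$ for some $h\in\mathcal O$ defines a relatively open, hence $\sigma$-compact, subset. Projecting to $\mathcal U$ and taking the union over $N$, we see that $\mathcal U\setminus\mathcal G$ is $\sigma$-compact. This proves (a). For the same reason, the set $E_k$ of controls having a pair with

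$$\int_{t_k}^T\Lambda F^1_{j(k)}\,dt\ne0 \tag{3.3}$$

is $\sigma$-compact.

*Second step.* Fix $k$ and all $\theta_l$ with $l\ne k$. On $H^1_T\times H^1_T$ consider the functionals

$$(x,y)\mapsto\varphi_{u^\theta}(x)-\varphi_{u^\theta}(y),\qquad (x,\xi)\mapsto\langle\varphi_{u^\theta}'(x),\xi\rangle .$$

Their critical points with value zero are exactly the pairs of the two types. Their Hessians are compact perturbations of invertible operators. Each has the form $\Phi_0+\theta_k\Phi_1$, where $\Phi_1$ is $\varepsilon_k$ times the integral in (3.3).

By Lemma 3.1, $u^\theta\notin E_k$ for almost every $\theta_k$. The map $\theta\mapsto u^\theta$ is continuous, so Fubini's theorem applies. Hence almost surely $u^\theta\notin\bigcup_kE_k$ and $\theta_k\neq0$ for all $k$.

*Third step.* Fix such a $\theta$ and any pair for $u^\theta$. By the density of the points $t_k$, we have $\Lambda F^1_j\equiv0$ for all $j$.

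Suppose that $\Lambda h\equiv0$. Average (3.2) over $[t_k,t_k+s]$ and over $[t_k-s,t_k]$, subtract, and let $s\to0^+$. The functions $\Lambda D_jh$ and $\sum_{l\ne k}\theta_lv_l$ are continuous at $t_k$, and $t_k$ is a Lebesgue point of $u^0$. We obtain

$$\theta_k\varepsilon_k\,\Lambda D_{j(k)}h(t_k)=0 .$$

By density, $\Lambda D_jh\equiv0$ for $j\ge1$. Then (3.2) gives $\Lambda D_0h\equiv0$. The kernel of $\Lambda$ is thus invariant under all the $D_j$, and so it contains $\mathcal O$. This proves (b).

The admissible $u^0$ are dense in $\mathcal U$ for the $L^\infty$ norm, and $\sum\varepsilon_k$ may be arbitrarily small. This proves (c). □

### 3.2. Indistinguishable solutions

**Lemma 3.3.** *Assume* (A2). *Let $q$ be a regular state which is indistinguishable from $q'$. Then $q'$ is regular, and there is an analytic diffeomorphism $\Psi(t,z)=(t,\Psi_t(z))$ from a neighborhood $N$ of $q$ onto a neighborhood $N'$ of $q'$ whose graph is the set of indistinguishable pairs in $N\times N'$. The maps $\Psi_t$ are symplectic, and $\Psi_*D_j=D_j$ for $j=0,\dots,m$.*

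*Proof.* Choose $h_1,\dots,h_{2n}\in\mathcal O$ with $d_zh_i$ independent at $q$. Put $\eta=(h_1,\dots,h_{2n})$ and $B_{il}=\{h_i,h_l\}$. The matrix $B$ is invertible exactly where $d_z\eta$ is invertible. Its entries belong to $\mathcal O$, so $B(q')=B(q)$.

Thus $(t,\eta)$ is an analytic chart near both $q$ and $q'$. Choose $N$ and $N'$ which are mapped onto the same ball, and let $\Psi$ be the identity in these charts. In both charts the coordinate vector fields are given by

$$\frac{\partial}{\partial\eta_i}=\sum_l(B^{-1})_{il}X_{h_l},\qquad \frac{\partial}{\partial t}=D_0-\sum_i(D_0h_i)\frac{\partial}{\partial\eta_i}.$$

These fields preserve the algebra generated by $\mathcal O$ and $1/\det B$. Every element of this algebra has equal values at $q$ and $q'$. Hence every $h\in\mathcal O$ has the same Taylor series in the two charts, and $h\circ\Psi=h$ by analyticity.

Conversely, indistinguishable states have the same coordinates $(t,\eta)$, which identifies the graph of $\Psi$. Finally, $B_{il}$ and $D_jh_i$ belong to $\mathcal O$. Therefore the Poisson bracket and the fields $D_j$ have the same expressions in both charts. □

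We need the following theorem of P. A. Smith (see [4, Chapter III]): *if a homeomorphism $g$ of a Euclidean space satisfies $g^\ell=\mathrm{id}$ for a prime $\ell$, then $g$ has a fixed point.*

**Theorem 3.4.** *If*

(1) *Assumptions* (A2), (A3) *and* (A5) *hold,*

(2) *$u\in\mathcal U$, $c\in\mathbb{R}$, and the solutions with action $c$ form a bounded subset of $C^1$,*

(3) *$x,y$ are solutions with action $c$ such that $\hat x(t)$ and $\hat y(t)$ are indistinguishable for all $t$,*

*then $x=y$.*

*Proof.* *First step.* Let $\mathcal R\subset\Sigma\times\Sigma$ be the set of indistinguishable pairs. By Lemma 3.3 it is an analytic submanifold, and both projections $\mathcal R\to\Sigma$ are local diffeomorphisms. Every equivalence class $[q]$ is closed and discrete. We claim that the projections are covering maps.

The fields $D_j$ are complete; for $D_0$ this follows from (A3). Let $\mathcal D$ be the group generated by their flows. For $(q,q')\in\mathcal R$ and $h\in\mathcal O$, the function

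$$s\mapsto h(e^{sD_j}q)-h(e^{sD_j}q')$$

is analytic on $\mathbb{R}$ and has zero Taylor series at $0$. Hence $\mathcal D$ preserves indistinguishability.

Fix $q\in\Sigma$. The fields $\gamma_*D_j$, $\gamma\in\mathcal D$, are complete, and their flows belong to $\mathcal D$. Their values at $q$ span a space which contains all iterated brackets of the $D_j$ at $q$, as one sees by differentiating with respect to the flow times. By (A5) this space is $T_q\Sigma$.

Composing the flows of $2n+1$ such fields which are independent at $q$, we obtain a smooth family $\gamma_s\in\mathcal D$, $s\in\mathbb{R}^{2n+1}$. The map $s\mapsto\gamma_sq$ is a diffeomorphism of a small ball $V$ onto a neighborhood $N$ of $q$. Then $(s,q')\mapsto(\gamma_sq,\gamma_sq')$ is a homeomorphism of $V\times[q]$ onto $\mathcal R\cap(N\times\Sigma)$. This proves the claim for the first projection, and the second is symmetric.

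*Second step.* Let $\mathcal R_0$ be the component of $\mathcal R$ which contains the loop $(\hat x,\hat y)$. Each projection restricts to a covering $\mathcal R_0\to\Sigma$ and maps this loop onto a generator of $\pi_1(\Sigma)=\mathbb{Z}$. Both coverings therefore have one sheet.

Consequently $\mathcal R_0$ is the graph of an analytic diffeomorphism $g(t,z)=(t,g_t(z))$ of $\Sigma$ with $g\circ\hat x=\hat y$. By Lemma 3.3, $g$ preserves the functions in $\mathcal O$ and the fields $D_j$, and each $g_t$ is symplectic. In particular $g$ maps solutions to solutions.

We show that $g$ preserves their action. Let $\lambda=\langle p,dx\rangle-H\,dt$. The form $d\lambda$ is determined by its restriction to the slices $t=\mathrm{const}$ and by the identity $d\lambda(D_0,\cdot)=0$. Hence $g^*\lambda-\lambda$ is closed. For every solution $w$,

$$\varphi_u(w)=\int_{\hat w}\lambda+\int_0^T\langle F^1(t,w(t)),u(t)\rangle\,dt .$$

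The last term is unchanged by $g$, and all the loops $\hat w$ are homotopic. So $g$ changes the action of every solution by the same number. This number is zero because $\varphi_u(x)=\varphi_u(y)$.

*Third step.* Let $q=\hat x(0)$. The states $g^k(q)$, $k\in\mathbb{Z}$, are initial states of solutions with action $c$. By (2) they form a bounded subset of the closed discrete set $[q]$. Hence $g^k(q)=q$ for some $k\ge1$.

Any power of $g$ which has a fixed point is the identity. Indeed, by (A5) it preserves a chart $(t,\eta)$ at that point. So it is the identity nearby, and everywhere by analyticity.

It follows that $g$ has finite order. If $g\ne\mathrm{id}$, then some power of $g$ has prime order. By Smith's theorem this power has a fixed point in $\{0\}\times\mathbb{R}^{2n}$, so it is the identity, a contradiction. Thus $g=\mathrm{id}$ and $x=y$. □

### 3.3. Minimizers and saddle points

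For an absolutely continuous function $k$, integration by parts gives

$$\Big|\int_0^T\langle k,u-v\rangle\,dt\Big|\le\big(|k(T)|+\|\dot k\|_{L^1}\big)\,|u-v|_w .$$

Consequently, for every ball $B\subset H^1_T$,

$$\|\varphi_u-\varphi_v\|_{C^2(B)}\le C_B|u-v|_w,\qquad u,v\in\mathcal U. \tag{3.4}$$

The next lemma contains the upper semicontinuity result of [1]. We give a proof because we need all critical levels, as well as the continuity of $c_u$.

**Lemma 3.5.** *Assume* (A3) *and one of* (A4$^\pm$). *For every $K>0$, the set of all $(u,x)$ such that $x$ is a solution for $u$ with $|\varphi_u(x)|\le K$ is compact in $\mathcal U\times C^1$. Moreover, $u\mapsto c_u$ is continuous.*

*Proof.* By (A3), the bound $\|\tilde x\|_\infty\le\sqrt T\|\dot x\|_{L^2}$ and Young's inequality, for all $s\in[0,1]$ and $u\in\mathcal U$,

$$\int_0^T|\nabla F_u(t,\bar x+s\tilde x)|\,|\tilde x|\,dt\le\frac14\|\dot x\|^2_{L^2}+C(1+|\bar x|^{2\alpha}).$$

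Hence $\langle\varphi_u'(x),\tilde x\rangle\le0$ implies

$$\|\dot x\|_{L^2}^2+|\varphi_u(x)-\varphi_u(\bar x)|\le C'(1+|\bar x|^{2\alpha}).$$

By (A4$^\pm$) we conclude that, uniformly in $u$,

$$\varphi_u(x)\to\pm\infty\quad\text{as }\|x\|\to\infty\text{ subject to }\langle\varphi_u'(x),\tilde x\rangle\le0. \tag{3.5}$$

Thus solutions with $|\varphi_u(x)|\le K$ are bounded in $H^1_T$, and in $W^{2,\infty}$ by the equation. Compactness follows as in the first step of the proof of Theorem 3.2.

Under (A4$^+$) we have $c_u\le\varphi_u(0)$, which is bounded on $\mathcal U$. By (3.5) all minimizers lie in one ball, and (3.4) gives the continuity of $c_u$.

Under (A4$^-$), use (3.5) to choose $\rho\ge R$ such that $\langle\varphi_u'(x),\tilde x\rangle>0$ whenever $\|x\|\ge\rho$ and $\varphi_u(x)\ge a$. Define a continuous retraction onto the ball $\|x\|\le\rho$ by

$$\Pi x=\begin{cases}x,&\|x\|\le\rho,\\ \bar x+\tau\tilde x,\ \text{ where }\tau=(\rho-|\bar x|)/\|\dot x\|_{L^2},&|\bar x|<\rho<\|x\|,\\ \rho\,\bar x/|\bar x|,&|\bar x|\ge\rho.\end{cases}$$

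In the second case, the function $s\mapsto\varphi_u(\bar x+s\tilde x)$ has a positive derivative at each point of $[\tau,1]$ where its value is at least $a$. In the third case, $\varphi_u(\Pi x)<a$. So in all cases $\varphi_u(\Pi x)\le\max\{\varphi_u(x),a\}$.

Since $c_u>a$ and $\Pi\circ\gamma\in\Gamma$ for $\gamma\in\Gamma$, the value $c_u$ can be computed using only maps into this ball. Continuity again follows from (3.4). □

**Theorem 3.6.** *If*

(1) *Assumptions* (A1), (A3), (A5) *and one of* (A4$^\pm$) *hold,*

(2) *either* (A2) *holds, or no two different states are indistinguishable,*

*then*

(a) *for every $u$ in the dense $G_\delta$ set $\mathcal G$, all solutions are nondegenerate and have pairwise different actions; if $u_k\to u$ in $\mathcal U$, each of them is a limit in $H^1_T$ of solutions for $u_k$,*

(b) *the set $\mathcal W$ contains $\mathcal G$ and is open and dense in $\mathcal U$,*

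(c) *every point of $\mathcal W$ has a neighborhood on which, for some constant $L$,*

$$\|x_u-x_v\|\le L\max_{t\in[0,T]}\Big|\int_0^t(u-v)\,ds\Big|.$$

*Proof.* *First step.* Let $u\in\mathcal G$. Property (ii) and (A5) show that every solution is nondegenerate. By (i), two solutions of equal action are indistinguishable at all times. They coincide, either directly by (2), or by Theorem 3.4 and Lemma 3.5. Since $Z_u\neq\emptyset$, we get $\mathcal G\subset\mathcal W$. In particular $\mathcal W$ is dense.

*Second step.* Let $x_*$ be a nondegenerate solution for a control $u_*$, and put $A=\varphi_{u_*}''(x_*)$. By (3.4) there is a closed ball $B$ centered at $x_*$ such that

$$\|\varphi_u''(x)-A\|\le\tfrac12\|A^{-1}\|^{-1}$$

for $x\in B$ and $u$ near $u_*$. Then $\varphi_u''$ is invertible on $B$, and

$$\|x-y\|\le2\|A^{-1}\|\,\|\varphi_u'(x)-\varphi_u'(y)\|,\qquad x,y\in B. \tag{3.6}$$

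For $u$ close enough to $u_*$, the map $x\mapsto x-A^{-1}\varphi_u'(x)$ is a contraction of $B$ into itself. So $\varphi_u$ has exactly one critical point $y_u\in B$, and it is nondegenerate. By (3.4) and (3.6),

$$\|y_u-y_v\|\le2\|A^{-1}\|\,\|\varphi_v'(y_v)-\varphi_u'(y_v)\|\le L|u-v|_w .$$

This completes the proof of (a).

*Third step.* Let $u_*\in\mathcal W$ and $x_*=x_{u_*}$. By Lemma 3.5 the graph of $u\mapsto Z_u$ is compact. Hence $\emptyset\ne Z_u\subset B$ for $u$ near $u_*$, which means that $Z_u=\{y_u\}$. This proves (b) and (c). □

**Remark 3.7.** The proof uses very irregular controls, but the conclusion is not confined to them. Smooth controls are dense in $\mathcal U$, and so are step controls whose values are extreme points of $M$. Since $\mathcal W$ is open and dense, its intersection with either class is dense in $\mathcal U$. By (a), every periodic trajectory of a control in $\mathcal G$ is also a limit of periodic bang-bang trajectories.

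## 4. Autonomous systems and Euclidean symmetries

In this section $F^1$ and $F^2$ are analytic and do not depend on $t$. We impose no growth condition, and we do not assume (A5).

Let $G$ be the group of Euclidean isometries $\sigma$ of $\mathbb{R}^n$ with $F^1\circ\sigma=F^1$ and $F^2\circ\sigma=F^2$. If $x$ is a solution, then $\sigma x$ is a solution with the same action. We prove a converse.

Let $\mathcal A$ be the smallest linear space of functions on $\mathbb{R}^n$ which contains $F^1_1,\dots,F^1_m$ and contains $\langle\nabla f,\nabla g\rangle$ and $\langle\nabla f,\nabla F^2\rangle$ whenever it contains $f$ and $g$. We assume:

(A6) The gradients of the functions in $\mathcal A$ span $\mathbb{R}^n$ at some point.

**Theorem 4.1.** *If*

(1) *$F^1,F^2$ are analytic, do not depend on $t$, and satisfy* (A6),

(2) *$\Psi$ is an analytic symplectic map from a nonempty connected open set $U\subset\mathbb{R}^{2n}$ into $\mathbb{R}^{2n}$,*

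(3) *$F^1\circ\Psi=F^1$ and $H\circ\Psi=H+c$ on $U$ for some constant $c$,*

*then $\Psi$ preserves every function in $\mathcal A$, and $\Psi(x,p)=(Qx+b,Qp)$ for some orthogonal matrix $Q$ and some $b\in\mathbb{R}^n$.*

*Proof.* Write $\Psi(x,p)=(x^*,p^*)$. Call an analytic function $h$ on $\mathbb{R}^{2n}$ *invariant* if $h\circ\Psi=h$ on $U$. Invariant functions are closed under the Poisson bracket and under $h\mapsto\{h,H\}$. Let $\mathcal B$ be the space of invariant functions which depend only on $x$. It contains each $F^1_j$. By (2.2), $f,g\in\mathcal B$ implies $\langle\nabla f,\nabla g\rangle\in\mathcal B$.

*First step.* Fix $f\in\mathcal B$ and $z=(x,p)\in U$. For small $|s|$, the formula

$$f^s(w+s\nabla f(w))=f(w)+\frac s2|\nabla f(w)|^2$$

defines a function near $x$ and near $x^*$, jointly analytic in $s$ and the space variable. Differentiation gives

$$\nabla f^s(w+s\nabla f(w))=\nabla f(w),\qquad \partial_sf^s=-\tfrac12|\nabla f^s|^2. \tag{4.1}$$

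Hence the coefficients of $f^s=\sum_k s^kf_k$ satisfy

$$f_0=f,\qquad (k+1)f_{k+1}=-\frac12\sum_{i+l=k}\langle\nabla f_i,\nabla f_l\rangle ,$$

and so they all belong to $\mathcal B$. Therefore the Hamiltonian

$$K_s=\langle p,\nabla f^s\rangle=\sum_ks^k\{f_k,H\}$$

satisfies $K_s\circ\Psi=K_s$ near $z$ for small $|s|$.

By (4.1), the flow of the nonautonomous field $\nabla f^s$ starting at $s=0$ is $w\mapsto w+s\nabla f(w)$. The Hamiltonian flow of $K_s$ is its cotangent lift

$$\Theta_s(w,p)=\big(w+s\nabla f(w),\ (I+sf''(w))^{-1}p\big).$$

Since $\Psi$ is symplectic and preserves $K_s$, we have $\Psi(\Theta_sz)=\Theta_s(\Psi z)$ for small $|s|$.

*Second step.* By (3), $H(\Theta_s\Psi z)=H(\Theta_sz)+c$. Explicitly,

$$\begin{aligned}&\tfrac12\big|(I+sf''(x^*))^{-1}p^*\big|^2-\tfrac12\big|(I+sf''(x))^{-1}p\big|^2\\&\qquad=F^2(x^*+s\nabla f(x^*))-F^2(x+s\nabla f(x))+c .\end{aligned} \tag{4.2}$$

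The two Hessians are symmetric. Hence the left-hand side is a finite sum $\sum_\mu a_\mu(1+s\mu)^{-2}$ over distinct *real* numbers $\mu$. The right-hand side is analytic on the whole real line.

Multiply (4.2) by $\prod_{\mu}(1+s\mu)^2$. The resulting identity extends to all $s\in\mathbb{R}$. Evaluating it at $s=-1/\mu$ gives $a_\mu=0$ for every $\mu\ne0$. So both sides of (4.2) are constant. Differentiating the right-hand side at $s=0$, we get

$$\langle\nabla f,\nabla F^2\rangle(x^*)=\langle\nabla f,\nabla F^2\rangle(x).$$

As $z\in U$ was arbitrary, $\langle\nabla f,\nabla F^2\rangle\in\mathcal B$. It follows that $\mathcal A\subset\mathcal B$.

*Third step.* By (A6) and analyticity, there are $g_1,\dots,g_n\in\mathcal A$ whose gradients are independent on an open dense subset of $\mathbb{R}^n$. Choose $z=(x,p)\in U$ with $x$ in this subset. The Gram matrix $(\langle\nabla g_i,\nabla g_l\rangle)$ is invariant, so $(g_1,\dots,g_n)$ is a chart near both $x$ and $x^*$.

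Near $z$, the equations $g_i(x^*)=g_i(x)$ now show that $x^*=\sigma(x)$, where $\sigma$ is the identity in these charts. The Gram matrix is the inverse metric tensor in each chart. Hence $\sigma$ is a local isometry, that is, $\sigma(x)=Qx+b$ with $Q$ orthogonal.

Finally, the functions $\langle p,\nabla g_i\rangle$ are invariant and $\nabla g_i(x^*)=Q\nabla g_i(x)$. Thus $p^*=Qp$. The formula for $\Psi$ extends to $U$ by analyticity. □

**Theorem 4.2.** *If $F^1,F^2$ are analytic, do not depend on $t$, and satisfy* (A6), *then*

(a) *the regular states form an open dense set,*

(b) *for every $u\in\mathcal G$, every solution $x$ which passes through a regular state is nondegenerate, and $\sigma\mapsto\sigma x$ is a bijection from $G$ onto the set of solutions with action $\varphi_u(x)$.*

*Proof.* The functions in $\mathcal O$ do not depend on $t$, so we work in $\mathbb{R}^{2n}$.

(a) The maximal rank $r$ of $\{dh:h\in\mathcal O\}$ is attained on an open dense set. Suppose that $r<2n$. On this set the fields $X_h$, $h\in\mathcal O$, span an involutive analytic distribution. By the Frobenius theorem it has, locally, $2n-r$ independent analytic first integrals.

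By (2.1), $D_0$ maps first integrals to first integrals. It therefore induces a vector field on the local space of leaves. This field either vanishes identically or can be straightened near some point. In both cases we find, on some open set, a first integral $J$ such that $dJ\ne0$ and $\{J,H\}$ is constant.

The local flow of $X_J$ preserves $F^1$ and changes $H$ by constants. By Theorem 4.1 it preserves the functions $g_i$ and $\langle p,\nabla g_i\rangle$ from the preceding proof. These form a chart near every point of a dense set. Hence $X_J=0$, a contradiction.

(b) Let $\hat x(t_0)$ be regular. If $\varphi_u''(x)\xi=0$, then (ii) gives $\xi(t_0)=\dot\xi(t_0)=0$, so $\xi=0$.

Let $y$ be a solution with the same action as $x$. By (i), Lemma 3.3 applies to $\hat x(t_0)$ and $\hat y(t_0)$. The resulting map $\Psi_t$ does not depend on $t$, since $\eta$ does not. It preserves $F^1$ and the Hamiltonian field of $H$, so $H\circ\Psi_t=H+c$ near the given state.

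By Theorem 4.1, $\Psi_t$ is induced by an isometry $\sigma$. By analyticity, $F^1\circ\sigma=F^1$ and $F^2\circ\sigma=F^2-c$ on $\mathbb{R}^n$. Thus $\sigma x$ and $y$ satisfy (1.1) with the same data at $t_0$, and $y=\sigma x$. Now $\varphi_u(y)=\varphi_u(x)-cT$ gives $c=0$, that is, $\sigma\in G$.

Finally, let $\sigma\in G$ and $\sigma x=x$. The map induced by $\sigma$ on $\mathbb{R}^{2n}$ fixes a regular state and preserves the functions in $\mathcal O$. It is the identity near that state, so $\sigma=\mathrm{id}$. □

**Remark 4.3.** Theorem 4.1 fails on the hyperbolic plane with the metric $dx_1^2+e^{-x_1}dx_2^2$. Take $F^1=x_1^2$ and $F^2=-\frac12e^{-x_1}x_2^2$. Then $\langle\nabla F^1,\nabla F^2\rangle=x_1e^{-x_1}x_2^2$, so the analogue of (A6) holds. The Hamiltonian is

$$H=\tfrac12\big(p_1^2+e^{x_1}p_2^2+e^{-x_1}x_2^2\big).$$

The symplectic map $(x_1,x_2,p_1,p_2)\mapsto(-x_1,p_2,-p_1,-x_2)$ preserves $F^1$ and $H$, but it exchanges a position with a momentum.

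We also stress that Theorem 4.2 says nothing about solutions which never meet a regular state. For these we have only Theorem 3.2.

## 5. A universal control potential and examples

If we are free to choose $F^1$, then one scalar control suffices and $F^2$ need not be analytic.

**Theorem 5.1.** *Let $m=1$, let $\ell_k=\exp k$, and let*

$$F^1(x)=\arctan\sum_{k=1}^n(\ell_kx_k+\sin x_k).$$

*If $F^2\in C^\infty(\mathbb{T}\times\mathbb{R}^n)$ satisfies the bound in* (A3), *and $|r|^{-2\alpha}\int_0^TF^2(t,r)\,dt$ tends to $+\infty$ or to $-\infty$ as $|r|\to\infty$, then all conclusions of Theorem 3.6 hold for every compact interval $M$ of positive length.*

*Proof.* Since $F^1$ and $\nabla F^1$ are bounded, (A3) and one of (A4$^\pm$) hold. Let $\mathcal O_0$ be the space of functions in $\mathcal O$ which depend only on $x$. It suffices to show that $\mathcal O_0$ separates the points of $\mathbb{R}^n$ and that its gradients span $\mathbb{R}^n$ everywhere. Indeed, (A5) then follows from Proposition 2.3, and the functions $g$ and $D_0g=\langle p,\nabla g\rangle$, $g\in\mathcal O_0$, separate the points of $\mathbb{R}^{2n}$.

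Let $f=\tan F^1$, and regard $Y=\nabla f$ as a vector field. By Proposition 2.3 and the chain rule, each $Y^if$, $i\ge0$, is a smooth function of finitely many elements of $\mathcal O_0$. So it is enough to verify both properties for the functions $Y^if$.

Let $\kappa_k$ solve $\kappa_k'=\ell_k+\cos\kappa_k$ with $\kappa_k(0)=0$. It is an analytic diffeomorphism of $\mathbb{R}$, and

$$\kappa_k(s+2\pi/\omega_k)=\kappa_k(s)+2\pi,\qquad\omega_k=\sqrt{\ell_k^2-1}.$$

Introduce global coordinates $\tau_k$ by $x_k=\kappa_k(\tau_k)$. Along the integral curve of $Y$ through $x$, the function $Yf$ equals

$$\sum_{k=1}^n\beta_k(s+\tau_k),\qquad\text{where }\beta_k=(\ell_k+\cos\kappa_k)^2 . \tag{5.1}$$

This is an analytic function of $s$, and its derivatives at $0$ are the numbers $Y^if(x)$, $i\ge1$. The minimal period of $\beta_k$ is $2\pi/\omega_k$.

Since $e$ is transcendental, the ratios $\omega_k/\omega_l$, $k\ne l$, are irrational. Consequently, if a sum of continuous functions with mean zero and respective periods $2\pi/\omega_k$ vanishes, then each term vanishes, because their sets of frequencies are disjoint.

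Suppose that all $Y^if$ agree at $x$ and $x'$. By (5.1), $\beta_k(\cdot+\tau_k)=\beta_k(\cdot+\tau_k')$ for every $k$. Hence $x-x'\in2\pi\mathbb{Z}^n$. The $\ell_k$ are rationally independent, so $f(x)=f(x')$ forces $x=x'$.

Suppose that a tangent vector with $\tau$-components $\zeta_k$ is annihilated by all $d(Y^if)$. Then $\sum_k\zeta_k\beta_k'(s+\tau_k)\equiv0$, and so every $\zeta_k$ is zero. □

**Example 5.2** (Forcing in one direction). Consider

$$\ddot x=\nabla V(t,x)+u(t)b,\qquad b\in\mathbb{R}^n\setminus\{0\},$$

so that $F^1=\langle b,x\rangle$ and $F^2=V$. We have $D_0^2F^1=\partial_bV$. By Proposition 2.3, $\mathcal O$ contains $\partial_b^kV$ for all $k\ge1$. For analytic $V$, condition (A5) therefore holds provided that

$$s\mapsto\langle\nabla V(t,x+sb),\xi\rangle\ \text{ is nonconstant for all }(t,x)\text{ and all nonzero }\xi\perp b. \tag{5.2}$$

For instance, let

$$V(x)=\pm(1+|x|^2)^{3/4}+\sum_{k=1}^na_k\cos x_k,$$

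where all $a_k\ne0$, and let the numbers $|b_k|$ be distinct and nonzero. The function in (5.2) is the sum of a nonconstant trigonometric sum and a term tending to zero as $s\to\infty$. So (5.2) holds. Conditions (A3) and (A4$^\pm$) hold with $\alpha=1/2$. Theorem 3.6 applies for every $T$ and every control interval, however many wells $V$ has. The sign $+$ gives minimizers and the sign $-$ gives saddle points.

**Example 5.3** (Pendulum with a moving support). The equation $\ddot x=-a\sin x+u(t)\cos x$, $a>0$, corresponds to $F^1=\sin x$ and $F^2=a\cos x$. Here (A6) holds, and $G$ consists of the translations by multiples of $2\pi$. States with $\cos x\ne0$ are regular, and no solution stays in the set $\{\cos x=0\}$. By Theorem 4.2, for a generic horizontal acceleration $u$ of the support, all solutions are nondegenerate, and each is determined modulo $2\pi$ by its action.

**Example 5.4** (Sharpness of Theorem 3.6). Let $n=m=1$, $M=[-\varepsilon,\varepsilon]$, and

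$$F^2(x)=V(x)=\frac{x^2+3}{\sqrt{x^2+1}}.$$

The critical points of $V$ are $0$ and the global minima $\pm1$. Let $F^1=f(x)$ be smooth, with $f$ and $f'$ bounded. Then (A3) and (A4$^+$) hold with $\alpha=0$. Every minimizer satisfies

$$\frac12\|\dot x\|_{L^2}^2+\int_0^T(V(x)-V(1))\,dt\le C\varepsilon .$$

For small $\varepsilon$, it therefore stays within $1/4$ of $1$ or of $-1$, whatever the control.

States with $f'(x)\ne0$ are regular. To examine the others, note that

$$D_0f=pf',\qquad D_0^2f=p^2f''+f'V',\qquad D_0^3f=p^3f'''+3pf''V'+pf'V''.$$

At a nondegenerate critical point of $f$, the first two differentials are independent if $p\ne0$. The last two are independent if $p=0$ and $V'\ne0$. We consider three choices of $f$.

1. Let $f=\arctan x$. Theorem 3.6 applies, but $u=0$ has two minimizers. Thus $\mathcal W$ may differ from $\mathcal U$.

2. Let $f=\arctan(x^2)$. The potentials are analytic, and (A5) fails only at the equilibrium $x=p=0$. For small $\varepsilon$, every control has two different minimizers $x$ and $-x$. Thus $\mathcal W=\emptyset$.

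3. Let $f$ be a smooth function which equals $\arctan(x^2)$ for $|x|\ge3/4$ and whose only critical point is a nondegenerate minimum at $1/2$. Now (A5) holds at every state. For small $\varepsilon$, the reflection $x\mapsto-x$ still maps minimizers to minimizers, and again $\mathcal W=\emptyset$. Thus hypothesis (2) of Theorem 3.6 cannot be omitted.
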